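\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Prox}{\mathrm{Prox}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\vol}{vol}

\title{The Additive Cost of Coupling Constraints\\ in Randomized Coordinate Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

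\begin{document}
\maketitle

\begin{abstract}
Randomized coordinate descent for relatively smooth convex functions (relRCD) needs a feasible set that is a product of intervals. One can handle $m$ coupling constraints by a cutting plane search over their multipliers, but this multiplies the cost by $m$. We show that the cost of the constraints can be made additive. Suppose that the reference function is separable, that the multipliers range over a known compact convex set, and that the Lagrangian is convex, coordinatewise relatively smooth and bounded below. Our method minimizes the associated penalty function to expected accuracy $\epsilon$ with $\tO(n(R/\epsilon+m))$ partial derivatives and $\tO(R/\epsilon+m)$ function evaluations in expectation. Here $n$ is the dimension and $R$ is the initial Bregman distance weighted by the coordinate smoothness constants. Under relative strong convexity, $R/\epsilon$ is replaced by the coordinate condition number. The reference function need not be strongly convex or smooth in any norm, and for affine constraints the constraint data and the size of the multipliers enter only through logarithms. In a model that charges for each coordinate read or written, including those of the constraints, the convex bound for affine constraints is optimal up to logarithms when $n$ is large. For a quadratic reference function we improve it to $\tO(n(\sqrt{mR/\epsilon}+m))$.
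\end{abstract}

\section{Introduction}

Coordinate descent methods owe their speed to long steps. The curvature of a function along one coordinate can be $n$ times smaller than its largest curvature, and a coordinate method only has to respect the former. This advantage is well understood when every variable can move on its own. In many problems, however, the variables are tied together by normalization, budget or moment conditions.

The basic problem of this paper is
\begin{equation}\label{eq:affine}
\min\ f(x)\qquad\text{subject to}\qquad Ax=b,\quad x\in Q=Q_1\times\dots\times Q_n,
\end{equation}
where $f$ is convex and differentiable, each $Q_i$ is an interval, and $A$ has $m$ rows. We treat it as a case of
\begin{equation}\label{eq:problem}
\min_{x\in Q}\ \Psi(x),\qquad \Psi(x)=\max_{\lambda\in\Lambda}\cL(x,\lambda),\qquad
\cL(x,\lambda)=f_0(x)+\sum_{j=1}^m\lambda^{(j)}f_j(x),
\end{equation}
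where $m\ge1$ and $\Lambda\subset\R^m$ is compact and convex with nonempty interior. If $\Lambda$ is a large ball, \eqref{eq:problem} gives the exact penalty form of \eqref{eq:affine}. Other choices give convex inequality constraints, or the maximum of $m+1$ convex functions.

\subsection{Relative smoothness and coordinate descent}

Relative smoothness \cite{BDX,BBT,LFN} bounds the linearization error of $f$ by a multiple of the Bregman distance
\[
D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle
\]
of a convex reference function $h$. It covers many objectives whose gradients are not Lipschitz. Hanzely and Richt\'arik \cite{HR} brought randomized coordinate descent into this setting. Suppose that $h(x)=\sum_ih_i(x^{(i)})$, and that along coordinate $i$ the function $f$ is $v_i$-smooth relative to $h_i$. Put $R=\sum_iv_iD_{h_i}(x_*^{(i)},x_0^{(i)})$, where $x_*$ is a solution. Without coupling constraints, their method relRCD reaches expected error $\epsilon$ with $O(n(R+f(x_0)-f(x_*))/\epsilon)$ partial derivatives. If $f$ is also strongly convex relative to $h$ with weights $w_i$, it needs $\tO(n\kappa)$, where $\kappa=\max_iv_i/w_i$. Both rates are uniform over all separable $h$.

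\subsection{Beyond separable constraints}

The analysis in \cite{HR} requires the feasible set to be a product of intervals. This excludes the simplex constraint in one of that paper's own examples, D-optimal design.

Two general remedies are at hand, and each multiplies the cost. One can use full gradient steps (relGD) and keep the constraints in the subproblem. This gives up the long steps and can lose a factor $n$. Alternatively, one can maximize the dual function by a cutting plane method, and evaluate it by running relRCD on the Lagrangian. This solves $\tO(m)$ separable problems and so loses a factor $m$.

\subsection{Contributions}

We show that neither loss is necessary. Up to logarithms, the constrained problem costs \emph{one} run of relRCD plus $m$ passes over the coordinates. Table~\ref{tab:rates} compares the bounds. All our upper bounds use Assumption~\ref{as:main}. Its main requirements are that $\cL(\cdot,\lambda)$ is convex and coordinatewise relatively smooth for each $\lambda\in\Lambda$, and that $\cL$ is bounded below.

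\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Reference function & Convex & Strongly convex\\
\hline
relGD \cite{BBT,LFN} & any separable & $n^2R/\epsilon$ & $n^2\kappa$\\
cutting planes around relRCD & any separable & $nmR/\epsilon$ & $nm\kappa$\\
Theorems \ref{th:sc} and \ref{th:convex} & any separable & $n(R/\epsilon+m)$ & $n(\kappa+m)$\\
\hline
cutting planes around accelerated CD & quadratic & $nm\sqrt{R/\epsilon}$ & $nm\sqrt\kappa$\\
Theorem \ref{th:euclid} & quadratic & $n(\sqrt{mR/\epsilon}+m)$ & $n(\sqrt{m\kappa}+m)$\\
\hline
\end{tabular}
\caption{Upper bounds on the number of partial derivatives for problem \eqref{eq:affine}, in terms of the coordinate constants and without logarithmic factors.}
\label{tab:rates}
\end{table}

\paragraph{Level relRCD.}
Our method (Section~\ref{S:level}) keeps a center $z$, a trial multiplier $\lambda$, and a level slightly below the best objective value certified so far. It tests whether $\cL(\cdot,\lambda)$ falls below the level near $z$. If so, the point found gives a cut in the multiplier space. If not, a proximal step on $\cL(\cdot,\lambda)$ brings $z$ closer to the solution of the \emph{constrained} problem, as long as the level is above the optimal value. This holds even if $\lambda$ is far from optimal. Progress is therefore kept when $\lambda$ changes, and the two iteration counts add.

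Randomness is an obstacle to this plan. The progress of relRCD is guaranteed in expectation, and the guarantee does not survive conditioning on the outcome of a test. We arrange the test so that it estimates a deterministic quantity, the Bregman--Moreau envelope, and then move the center with a second, independent run.

The method allows arbitrary samplings. With importance sampling, $n\kappa$ improves to $\sum_iv_i/w_i$. For problem \eqref{eq:affine} it makes only $\tO(m)$ products with $A$ and $A^\top$, and it never projects onto the feasible set. Its iterates need not satisfy $Ax=b$, and its output satisfies these equations approximately.

\paragraph{Acceleration.}
For quadratic $h$ we add momentum (Section~\ref{S:euclid}). The factor $m$ of the nested scheme then becomes $\sqrt m$, with the same additive term.

\paragraph{Lower bounds.}
In Section~\ref{S:lower} we charge one unit for each partial derivative read and each coordinate written. For affine constraints accessed in this way, and $n$ at least of order $(R/\epsilon)^2$, both terms of $n(R/\epsilon+m)$ are necessary up to logarithms. This holds for all randomized methods, even if function values are free.

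\subsection{Related work on coordinate descent}

The closest earlier result is that of \cite{HR}, and the one-step estimate in our Lemma~\ref{L:prox} follows their argument. Bregman coordinate descent was developed further in \cite{GLLC,CN}, and with nonuniform probabilities in \cite{HBM,Hendrikx}. Arbitrary samplings and the expected separable overapproximation come from \cite{PCDM,NSync}.

Coupling constraints have mostly been studied for Lipschitz gradients. Feasible methods update several coordinates at once \cite{NP,NNG,NT}. For one linear constraint together with a box, the bound in \cite{NP} is of order $n^2/\epsilon$. Primal-dual coordinate methods \cite{FB,ATFC} allow many constraints, with rates that depend polynomially on the constraint data and the size of the multipliers. SEGA \cite{SEGA} allows a general convex constraint, but its stepsize in that case depends on the global smoothness of $f$. We know of no earlier bound that is additive in $m$, uses only coordinate smoothness, and depends logarithmically on the constraint data.

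\subsection{Cutting planes and level methods}

Nesting a first order method inside a cutting plane search over a few multipliers is studied in \cite{Xu,Gladin,Usmanova}. There the inner and outer counts multiply. Our level sets and primal recovery come from the level method \cite{LNN}. Stopping an oracle as soon as it shows that a target is missed is the idea of on-demand accuracy \cite{OS}, and counting two kinds of steps separately goes back to Polyak \cite{Polyak}. What we add is a single potential that pays for the inner work over all trial multipliers, and a way to maintain it with a randomized inner solver. The momentum in Section~\ref{S:euclid} is the usual one for proximal steps \cite{Guler,FISTA,Catalyst}.

Lower bounds of order $1/\epsilon$ for full gradient methods under relative smoothness are due to Dragomir et al.\ \cite{DTAB} and, for the entropy and deterministic methods, to Aguirre and Ostrovskii \cite{AO}. Like theirs, our hard function is a smoothed maximum in the style of \cite{NY,GN}.

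\section{Relatively Smooth Lagrangians}\label{S:setting}

The intervals $Q_i$ have nonempty interior and need not be closed. Each $h_i$ is strictly convex and continuously differentiable on $Q_i$. The functions $f_0,\dots,f_m$ are continuously differentiable on an open set containing $Q$. We write $D_i(x,y)=D_{h_i}(x^{(i)},y^{(i)})$, and $\ones^i$ is the $i$th unit vector.

A sampling $\hat S$ is a random subset of $\{1,\dots,n\}$ with $p_i=\Prob(i\in\hat S)>0$. Put $p_0=\min_ip_i$ and $\tau=\E|\hat S|$. Then $\tau/p_0\ge n$, with equality when all $p_i$ are equal. The sampling is \emph{serial} if $|\hat S|=1$.

\begin{assumption}\label{as:main}
We are given $x_0\in Q$, a sampling $\hat S$, vectors $v>0$ and $w\ge0$, and a number $G>0$ with the following properties. In (i) and (ii), $F=\cL(\cdot,\lambda)$, and $\lambda\in\Lambda$ and $x,y\in Q$ are arbitrary.
\begin{enumerate}
\item[(i)] $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\sum_iw_iD_i(y,x)$.
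\item[(ii)] $\displaystyle \E F\Big(x+\sum_{i\in\hat S}(y-x)^{(i)}\ones^i\Big)\le F(x)+\sum_ip_i\big[\partial_iF(x)(y-x)^{(i)}+v_iD_i(y,x)\big]$.
\item[(iii)] $\cL(x,\lambda)\ge\Psi(x_0)-G$ for all $x\in Q$ and $\lambda\in\Lambda$.
\item[(iv)] The one-dimensional minima in Algorithm~\ref{alg:prox} are attained.
\end{enumerate}
\end{assumption}

For $w=0$, condition (i) is convexity. Condition (ii) is the $h$--ESO inequality of \cite{HR}. For a serial sampling it says that $F$ is $v_i$-smooth relative to $h_i$ along coordinate $i$. If $f_1,\dots,f_m$ are affine, then (i) and (ii) concern $f_0$ alone. The number $G$ appears in our bounds only inside logarithms. Condition (iv) is the usual requirement that mirror steps exist. It holds, for example, for compact $Q$, for quadratic $h$ and closed $Q$, and for the Burg entropy on $(0,1]^n$.

The natural distance and strong convexity constant are
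\begin{equation}\label{eq:D}
D(x,y)=\sum_i\omega_iD_i(x,y),\qquad \omega_i=\frac{p_0v_i}{p_i}\le v_i,\qquad
\mu=\min\Big\{1,\ \min_i\frac{w_i}{\omega_i}\Big\}.
\end{equation}
Fix an accuracy $0<\epsilon\le G$. We assume that a number $R>0$ is known such that some $x_*\in Q$ satisfies
\begin{equation}\label{eq:xstar}
\Psi_*:=\Psi(x_*)\le\inf_Q\Psi+\epsilon/3,\qquad D(x_*,x_0)\le R.
\end{equation}
Allowing an approximate minimizer covers barriers that are infinite at the solution.

We use two basic facts. The first is the three point property \cite{CT}. If $H$ is convex and differentiable, and $z_+$ minimizes $\langle g,\cdot\rangle+D_H(\cdot,z)$ over a convex set, then every $u$ in that set satisfies
\begin{equation}\label{eq:tpp}
\langle g,z_+\rangle+D_H(z_+,z)+D_H(u,z_+)\le\langle g,u\rangle+D_H(u,z).
\end{equation}
The second is proved in Appendix~\ref{A:tech}.

\begin{lemma}[ESO implies relative smoothness]\label{L:global}
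For $F=\cL(\cdot,\lambda)$ with $\lambda\in\Lambda$, and all $x,y\in Q$,
\[
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+p_0^{-1}D(y,x).
\]
\end{lemma}

Assumption~\ref{as:main} is in force through Section~\ref{S:euclid}. All random variables in those sections take finitely many values.

\section{Relative Randomized Coordinate Descent as a Proximal Solver}\label{S:prox}

For $\lambda\in\Lambda$ and $z\in Q$ define
\[
\Phi_{\lambda,z}(x)=\cL(x,\lambda)+D(x,z),\qquad \phi_{\lambda,z}=\inf_{x\in Q}\Phi_{\lambda,z}(x).
\]
The number $\phi_{\lambda,z}$ is the Bregman--Moreau envelope of the Lagrangian at $z$. We drop the subscripts when they are clear.

\subsection{Algorithm}

Algorithm~\ref{alg:prox} takes one short full gradient step on $\Phi$ and then runs relRCD. The first step removes any dependence on $\cL(z,\lambda)$, which can be very large just after $\lambda$ has changed.

\begin{algorithm}[H]
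\caption{$\Prox(\lambda,z,\xi)$, for a tolerance $0<\xi\le1$}\label{alg:prox}
\begin{algorithmic}[1]
\State $\Phi\gets\Phi_{\lambda,z}$, \quad $k\gets\big\lceil\frac2{p_0}\log\frac2{p_0\xi}\big\rceil$
\State $y_0\gets\argmin_{x\in Q}\big\{\langle\nabla\Phi(z),x\rangle+\frac2{p_0}D(x,z)\big\}$
\For{$t=0,\dots,k-1$}
\State Draw an independent copy $S_t$ of $\hat S$, and set $y_{t+1}^{(i)}\gets y_t^{(i)}$ for $i\notin S_t$
\State $y_{t+1}^{(i)}\gets\argmin_{s\in Q_i}\big\{\partial_i\Phi(y_t)\,s+2v_iD_{h_i}(s,y_t^{(i)})\big\}$ for $i\in S_t$
\EndFor
\State \Return $y_k$
\end{algorithmic}
\end{algorithm}

A call uses $n+\tau k=O\big(\frac\tau{p_0}\log\frac2{p_0\xi}\big)$ partial derivatives of $\cL(\cdot,\lambda)$ in expectation.

\subsection{Key lemma}

The output satisfies, in expectation, almost the same three point inequality as the exact minimizer of $\Phi$. We need this for every comparison point $u$, because $x_*$ does not minimize $\Phi$.

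\begin{lemma}[Three point property in expectation]\label{L:prox}
Let $y=\Prox(\lambda,z,\xi)$. For every fixed $u\in Q$,
\begin{equation}\label{eq:prox}
\E\big[\Phi(y)+(1+\mu)D(u,y)\big]\le\Phi(u)+\xi D(u,z).
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=1+\mu\in[1,2]$. The function $\Phi$ satisfies condition (i) with weights $\sigma\omega_i$. The separable term $D(\cdot,z)$ satisfies (ii) with equality for the parameters $\omega_i\le v_i$, so $\Phi$ satisfies (ii) with parameters $2v_i$.

Condition on $y_t=x$. Let $\bar x$ be the point obtained by applying line 5 to all coordinates, and let
\[
\gamma_i=\partial_i\Phi(x)(x-\bar x)^{(i)}-2v_iD_i(\bar x,x)\ge0 .
\]
By (ii),
\begin{equation}\label{eq:descent}
\E[\Phi(y_{t+1})\mid y_t]\le\Phi(x)-\sum_ip_i\gamma_i\le\Phi(x)-p_0\sum_i\gamma_i .
\end{equation}
By \eqref{eq:tpp} in coordinate $i$,
\[
2v_i\big(D_i(u,\bar x)-D_i(u,x)\big)\le\partial_i\Phi(x)(u-x)^{(i)}+\gamma_i .
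\]
Since $p_i\omega_i=p_0v_i$, summing over $i$ and using (i) gives
\begin{align*}
2\E[D(u,y_{t+1})\mid y_t]
&\le2D(u,x)+p_0\langle\nabla\Phi(x),u-x\rangle+p_0\sum_i\gamma_i\\
&\le(2-p_0\sigma)D(u,x)-p_0\big(\Phi(x)-\Phi(u)\big)+p_0\sum_i\gamma_i .
\end{align*}
Let $d_t=\E D(u,y_t)$, $r_t=\E\Phi(y_t)-\Phi(u)$ and $\rho=1-p_0\sigma/2\in[0,1)$. Adding \eqref{eq:descent} to the last display, we get
\[
2d_{t+1}+r_{t+1}\le\rho(2d_t+r_t)-p_0(1-\sigma/2)r_t .
\]
The numbers $r_t$ may be negative, but they are nonincreasing by \eqref{eq:descent}. We replace the last $r_t$ by $r_k$ and iterate. This yields
\begin{equation}\label{eq:iterated}
2d_k+\beta r_k\le\rho^k(2d_0+r_0),\qquad \beta=1+(2/\sigma-1)(1-\rho^k)\in[1,2/\sigma].
\end{equation}

It remains to bound $2d_0+r_0$. By Lemma~\ref{L:global}, the linearization error of $\Phi$ is at most $(2/p_0)D$. Hence, by \eqref{eq:tpp} and convexity,
\[
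\Phi(y_0)\le\Phi(z)+\langle\nabla\Phi(z),y_0-z\rangle+\tfrac2{p_0}D(y_0,z)
\le\Phi(u)+\tfrac2{p_0}\big(D(u,z)-D(u,y_0)\big).
\]
Thus $2d_0+r_0\le(2/p_0)D(u,z)$. Also $\rho^k\le e^{-p_0k/2}\le p_0\xi/2$. Dividing \eqref{eq:iterated} by $\beta$ gives $\sigma d_k+r_k\le\xi D(u,z)$, which is \eqref{eq:prox}.
\end{proof}

\subsection{Testing a level}

We always have $\Phi(y)\ge\phi$, so the outcome $\Phi(y)<c$ proves that $\phi<c$. The opposite outcome can mislead us. The next lemma bounds the probability of this error times its size.

\begin{lemma}[Error of the test]\label{L:test}
Let $y=\Prox(\lambda,z,\xi)$ and $c\le\Psi(x_0)$. Then
\[
\Prob\big(\Phi(y)\ge c\big)\,(c-\phi)_+\le\xi G .
\]
\end{lemma}

\begin{proof}
We may assume $\phi<c$. By (iii), $D(u,z)\le\Phi(u)-\Psi(x_0)+G$ for all $u\in Q$. Insert this in \eqref{eq:prox} and let $\Phi(u)$ tend to $\phi$. We obtain
\[
\E\Phi(y)-\phi\le\xi\big(\phi-\Psi(x_0)+G\big)\le\xi G .
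\]
Now apply Markov's inequality to the nonnegative variable $\Phi(y)-\phi$.
\end{proof}

\section{Level Relative Randomized Coordinate Descent}\label{S:level}

\subsection{Algorithm}

The method stores a finite bundle $\cB\subset Q$ that contains $x_0$. For a margin $0<\delta\le G$, define
\begin{equation}\label{eq:model}
M(\lambda)=\min_{y\in\cB}\cL(y,\lambda),\qquad U=\max_{\lambda\in\Lambda}M(\lambda),\qquad
K=\{\lambda\in\Lambda:M(\lambda)\ge U-\delta\}.
\end{equation}
The function $M$ is concave, and $\Psi(x_0)-G\le M\le U\le\Psi(x_0)$ on $\Lambda$.

The number $U$ is a certified objective value. Indeed, by the minimax theorem there are convex weights $(\alpha_y)_{y\in\cB}$ with $\max_{\lambda\in\Lambda}\sum_y\alpha_y\cL(y,\lambda)=U$. By convexity, the point $x(\cB)=\sum_y\alpha_yy$ satisfies
\begin{equation}\label{eq:recover}
\inf_Q\Psi\le\Psi(x(\cB))\le U .
\end{equation}

The method runs in $J$ stages, with margins
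\[
\delta_j=2^{J-j}\epsilon/3\quad(j=1,\dots,J),\qquad J=1+\lfloor\log_2(3G/\epsilon)\rfloor .
\]
Note that $G/2<\delta_1\le G$. A pass through the inner loop of Algorithm~\ref{alg:level} is called a \emph{round}. Each round is either a \emph{cut} or a \emph{move}.

\begin{algorithm}[H]
\caption{Level relRCD}\label{alg:level}
\begin{algorithmic}[1]
\State $\cB\gets\{x_0\}$, \quad $z\gets x_0$, \quad $\hat R\gets R$
\For{$j=1,\dots,J$}
\State $\delta\gets\delta_j$, \quad $N\gets$ the least integer with $\sum_{s=0}^{N-1}(1+\mu)^s\ge4\hat R/\delta$
\State $T\gets N+8mG/\delta$, \quad $\xi\gets\delta/(2GT)$
\While{fewer than $N$ moves have been made in this stage}
\State Form $U$ and $K$ by \eqref{eq:model}; \quad $c\gets U-\delta$; \quad $\lambda\gets$ the centroid of $K$
\State $y'\gets\Prox(\lambda,z,\xi)$
\If{$\Phi_{\lambda,z}(y')<c$}
\State $\cB\gets\cB\cup\{y'\}$ \Comment{cut}
\Else
\State $z\gets\Prox(\lambda,z,\xi)$, with fresh randomness \Comment{move}
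\EndIf
\EndWhile
\State If $\mu=0$, reset $z\gets x_0$. If $\mu>0$, keep $z$ and set $\hat R\gets5\delta/\mu$.
\EndFor
\State \Return $x(\cB)$
\end{algorithmic}
\end{algorithm}

A round makes at most two calls to $\Prox$ and evaluates $\cL(\cdot,\lambda)$ once. A cut also needs the vector $(f_0(y'),\dots,f_m(y'))$. The multiplier changes only after a cut or at the start of a stage.

\subsection{Key lemmas}

We count the cuts by volume. The set $K$ can grow when $U$ decreases, but only at a controlled rate.

\begin{lemma}[Volume decrease]\label{L:volume}
We always have $\vol K\ge(\delta/G)^m\vol\Lambda$. If a cut replaces $(U,K)$ by $(U-\Delta,K')$, then
\[
\vol K'\le\tfrac23\,e^{2m\Delta/\delta}\vol K .
\]
\end{lemma}

\begin{proof}
Let $V(s)=\vol\{\lambda\in\Lambda:M(\lambda)\ge U-s\}$. Contracting this set toward a maximizer of the concave function $M$ shows that $V(s)/s^m$ is nonincreasing in $s>0$. Since $V(G)=\vol\Lambda$, the first claim follows.

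Let $M'$ and $V'$ be the corresponding objects after the cut. Gr\"unbaum's theorem \cite{Grunbaum} states that a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. At the centroid $\lambda$ of $K$ we have $\cL(y',\lambda)\le\Phi(y')<U-\delta$, and $\cL(y',\cdot)$ is affine. Hence the part of $\Lambda$ on which $M'\ge U-\delta$ has volume at most $\frac23\vol K$.

If $\Delta\le\delta/2$, this volume is $V'(\delta-\Delta)$. Therefore
\[
\vol K'=V'(\delta)\le(1-\Delta/\delta)^{-m}V'(\delta-\Delta)\le\tfrac23e^{2m\Delta/\delta}\vol K .
\]
If $\Delta>\delta/2$, then $M'\le M$ gives $\vol K'\le V(\delta+\Delta)\le e^{m\Delta/\delta}\vol K$. The claim follows because $e^{-m\Delta/\delta}\le e^{-1/2}<\frac23$.
\end{proof}

The value $U$ decreases by at most $G$ in total. So the number of cuts in a stage is at most
\[
\frac{m\log(G/\delta)+2mG/\delta}{\log(3/2)}\le\frac{8mG}\delta ,
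\]
and every stage ends after at most $T$ rounds. This crude bound serves only to set the tolerance $\xi$.

The next lemma is the main step. The number $N$ of moves in it does not depend on how often the multiplier changes.

\begin{lemma}[Progress in a stage]\label{L:stage}
Suppose that $\E D(x_*,z)\le\hat R$ at the start of a stage. Then the values $U_{\rm end}$ and $z_{\rm end}$ at the end of its inner loop satisfy
\[
\E U_{\rm end}\le\Psi_*+2\delta,\qquad\text{and}\qquad \E D(x_*,z_{\rm end})\le5\delta/\mu\quad\text{if }\mu>0 .
\]
\end{lemma}

\begin{proof}
Put $q=(1+\mu)/(1+\xi)$ and $\Sigma=\sum_{i=0}^{N-1}q^i$. When $s$ moves have been made, at levels $c_0,\dots,c_{s-1}$, define
\[
W=(1+\xi)q^sD(x_*,z)+\sum_{i=0}^{s-1}q^i(c_i-\Psi_*).
\]
Condition on the history before a round. This fixes $z$, $\lambda$, $c$, $s$ and $\phi=\phi_{\lambda,z}$. A cut leaves $W$ unchanged. A move to $y$ changes it by
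\[
q^s\big[(1+\mu)D(x_*,y)-(1+\xi)D(x_*,z)+c-\Psi_*\big].
\]
Apply Lemma~\ref{L:prox} with $u=x_*$. Since $\Phi(y)\ge\phi$, and $\cL(x_*,\lambda)\le\Psi_*$ for \emph{every} $\lambda\in\Lambda$, we get
\[
(1+\mu)\E D(x_*,y)\le(1+\xi)D(x_*,z)+\Psi_*-\phi .
\]
The point $y$ is independent of the test point $y'$, so this bound also holds conditionally on the round being a move. By Lemma~\ref{L:test}, the expected change of $W$ in the round is at most
\[
q^s\,\Prob\big(\Phi(y')\ge c\big)(c-\phi)\le q^s\xi G\le\Sigma\xi G .
\]
There are at most $T$ rounds, and $\xi GT=\delta/2$. Hence $\E W_{\rm end}\le(1+\xi)\hat R+\Sigma\delta/2$.

Since $\xi N\le1/2$, we have $(1+\xi)^N\le\sqrt e$. The choice of $N$ then gives
\[
\frac{(1+\xi)\hat R}{\Sigma}\le\frac{\sqrt e\,\hat R}{\sum_{i<N}(1+\mu)^i}\le\frac\delta2 ,
\]
so $\E W_{\rm end}\le\Sigma\delta$. As $U$ never increases, $c_i\ge U_{\rm end}-\delta$ for all $i$. Therefore
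\[
q^N\E D(x_*,z_{\rm end})+\Sigma\,(\E U_{\rm end}-\Psi_*)\le2\Sigma\delta .
\]
This proves the first claim. By \eqref{eq:xstar} and \eqref{eq:recover}, $U_{\rm end}\ge\Psi_*-\epsilon/3\ge\Psi_*-\delta$. So for $\mu>0$,
\[
\E D(x_*,z_{\rm end})\le3\delta\sum_{i=1}^Nq^{-i}\le\frac{3\sqrt e\,\delta}\mu\le\frac{5\delta}\mu .\qedhere
\]
\end{proof}

\begin{lemma}[Accuracy and number of cuts]\label{L:cuts}
The output of Algorithm~\ref{alg:level} satisfies $\E\Psi(x(\cB))\le\inf_Q\Psi+\epsilon$. The total number $\nu$ of cuts satisfies $\E\nu\le27mJ$.
\end{lemma}

\begin{proof}
Let $U_j$ be the value of $U$ after stage $j$, with $U_0=\Psi(x_0)$. By \eqref{eq:xstar} and induction, Lemma~\ref{L:stage} applies in every stage. Thus $\E U_j\le\Psi_*+2\delta_j$ for $j\ge1$. For $j=J$, this bound, \eqref{eq:xstar} and \eqref{eq:recover} give the first claim.

Halving $\delta$ can only shrink $K$. We can therefore chain Lemma~\ref{L:volume} over the whole run:
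\begin{equation}\label{eq:cuts}
\nu\log\tfrac32\le m\log\frac G{\delta_J}+2m\sum_{j=1}^J\frac{U_{j-1}-U_j}{\delta_j}.
\end{equation}
Here $G/\delta_J\le2^J$ and $U_0-U_1\le G\le2\delta_1$. For $j\ge2$,
\[
\E[U_{j-1}-U_j]\le(\Psi_*+4\delta_j)-(\Psi_*-\delta_j)=5\delta_j .
\]
Hence $\E\nu\le mJ(\log2+10)/\log\frac32\le27mJ$.
\end{proof}

\subsection{Strongly convex case: $\mu>0$}

\begin{theorem}[Complexity of Algorithm~\ref{alg:level}]\label{th:sc}
Suppose that Assumption~\ref{as:main} and \eqref{eq:xstar} hold, with $\mu>0$ and $0<\epsilon\le G$. Then Algorithm~\ref{alg:level} returns $\hat x\in Q$ with $\E\Psi(\hat x)-\inf_Q\Psi\le\epsilon$. Its expected number of rounds is at most
\[
\cN=\frac{7J+\log_2(1+8R/G)}{\mu}+27mJ,\qquad J=1+\lfloor\log_2(3G/\epsilon)\rfloor,
\]
and its expected number of partial derivatives of the Lagrangian is
\begin{equation}\label{eq:cost}
O\Big(\frac\tau{p_0}\,\cN\,\log\frac{\cN G}{p_0\epsilon}\Big).
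\end{equation}
The implied constant is absolute.
\end{theorem}

\begin{proof}
Lemma~\ref{L:cuts} gives the accuracy and bounds the cuts. In each stage, $N$ is the least integer with $(1+\mu)^N\ge1+4\mu\hat R/\delta$. We have $\log_2(1+\mu)\ge\mu$ because $\mu\le1$. So the first stage has $N\le1+\mu^{-1}\log_2(1+8R/G)$. In later stages $\hat R=10\delta/\mu$, and $N\le1+\mu^{-1}\log_241\le7/\mu$. Adding these counts gives $\cN$.

In every stage, $1/\xi=2GT/\delta=O(\cN G^2/\epsilon^2)$. Each call to $\Prox$ uses fresh randomness, so its conditional expected cost is $O(\frac\tau{p_0}\log\frac2{p_0\xi})$. This proves \eqref{eq:cost}.
\end{proof}

\subsection{Non-strongly convex case: $\mu=0$}

\begin{theorem}[Complexity of Algorithm~\ref{alg:level}]\label{th:convex}
Suppose that Assumption~\ref{as:main} and \eqref{eq:xstar} hold, with $\mu=0$ and $0<\epsilon\le G$. Then the conclusions of Theorem~\ref{th:sc} hold with
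\[
\cN=\frac{24R}\epsilon+28mJ .
\]
\end{theorem}

\begin{proof}
The number of moves is $\sum_j\lceil4R/\delta_j\rceil\le J+8R/\delta_J=J+24R/\epsilon$. The rest of the previous proof is unchanged.
\end{proof}

\subsection{Affine constraints and importance sampling}

We return to problem \eqref{eq:affine}, and write $f_*$ for its optimal value, assumed finite. Suppose that it has a multiplier $\lambda_*$, that is, $f(x)+\langle\lambda_*,Ax-b\rangle\ge f_*$ on $Q$. Take $\cL(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$, and let $\Lambda$ be the Euclidean ball about the origin of radius $B>0$, where $B\ge2\|\lambda_*\|$. If $Q$ is bounded, condition (iii) holds with
\[
G=f(x_0)-\inf_Qf+2B\sup_{x\in Q}\|Ax-b\| .
\]

\begin{corollary}\label{cor:affine}
In this setting, let Assumption~\ref{as:main} and \eqref{eq:xstar} hold for the serial sampling used below. The output of Algorithm~\ref{alg:level} satisfies
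\[
\E|f(\hat x)-f_*|\le\epsilon,\qquad\E\|A\hat x-b\|\le2\epsilon/B,
\]
and the method makes $O(mJ)$ products with $A$ and $A^\top$ in expectation. Its expected number of partial derivatives of $f$ is as follows.
\begin{enumerate}
\item[(a)] With $w=0$ and uniform sampling, it is $\tO(n(R/\epsilon+m))$.
\item[(b)] With $w>0$, put $\kappa_i=v_i/w_i$ and $\bar\kappa=\frac1n\sum_i\kappa_i$. Uniform sampling gives $\tO(n(\max_i\kappa_i+m))$. The probabilities $p_i=(\kappa_i+\bar\kappa)/(2n\bar\kappa)$ give $\tO(\sum_i\kappa_i+nm)$.
\end{enumerate}
Here $\tO$ hides at most two logarithmic factors in $n$, $m$, $(G+R)/\epsilon$ and, in (b), $1/\mu$.
\end{corollary}

\begin{proof}
We have $\Psi(x)=f(x)+B\|Ax-b\|$ and $f(x)-f_*\ge-\frac B2\|Ax-b\|$. So $\inf_Q\Psi=f_*$, and both $|f(x)-f_*|$ and $\frac B2\|Ax-b\|$ are at most $\Psi(x)-f_*$. The matrix is used only to form $A^\top\lambda$ when $\lambda$ changes and $Ay$ when $y$ enters the bundle.

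Uniform sampling has $\tau/p_0=n$ and $\omega=v$. For the probabilities in (b) we have $\frac1{2n}\le p_0\le\frac1n$. Hence $\tau/p_0\le2n$ and $w_i/\omega_i=p_i/(p_0\kappa_i)\ge1/(2\bar\kappa)$. Now apply Theorems~\ref{th:sc} and~\ref{th:convex}.
\end{proof}

\begin{remark}\label{R:arith}
Our theorems count oracle calls. The method also solves convex programs in $\R^m$ and computes centroids there, $O(mJ)$ times in expectation. Exact centroids are expensive, but Lemma~\ref{L:volume} only needs a point of $K$ such that each half-space containing it contains a third of the volume of $K$. Such a point can be found with high probability by random walks \cite{BV}.
\end{remark}

\section{Improvements for a Quadratic Reference Function}\label{S:euclid}

In this section $h(x)=\frac12\|x\|^2$, the set $Q$ is closed, and $x_*$ is an exact minimizer of $\Psi$. Now $D$ is defined on all of $\R^n$, and $\Prox$ makes sense for a center $z\notin Q$: in line 2 we take the gradient step from the projection of $z$ onto $Q$. This projection does not increase $D(u,\cdot)$ for $u\in Q$. So Lemmas~\ref{L:prox} and~\ref{L:test} remain valid.

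\subsection{Algorithm}

We add momentum to the moves and restart it after every cut. The margins are now $\delta_j=2^{J-j}\epsilon/9$, with $J=1+\lfloor\log_2(9G/\epsilon)\rfloor$.

\begin{algorithm}[H]
\caption{Level RCD with momentum}\label{alg:acc}
\begin{algorithmic}[1]
\State $\cB\gets\{x_0\}$
\For{$j=1,\dots,J$}
\State $\delta\gets\delta_j$; \quad $(z,\hat R)\gets(x_0,R)$ if $\mu=0$, and $(z,\hat R)\gets(x(\cB),18\delta/\mu)$ if $\mu>0$
\State $N\gets\lceil2\hat R/\delta\rceil$, \ $T\gets N+8mG/\delta$, \ $\xi\gets\delta/(2GT)$, \ $x\gets z$, \ $\Gamma\gets0$, \ $\Sigma\gets0$
\While{$\Sigma<N$}
\State Form $U$, $c$ and $\lambda$ as in Algorithm~\ref{alg:level}
\State $a\gets(1+\sqrt{1+4\Gamma})/2$, \quad $\hat z\gets(1-1/a)x+z/a$, \quad $y'\gets\Prox(\lambda,\hat z,\xi)$
\If{$\Phi_{\lambda,\hat z}(y')<c$}
\State $\cB\gets\cB\cup\{y'\}$, \quad $\Gamma\gets0$ \Comment{cut}
\Else
\State $y\gets\Prox(\lambda,\hat z,\xi)$, with fresh randomness \Comment{move}
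\State $z\gets z+a(y-\hat z)$, \quad $x\gets y$, \quad $\Gamma\gets\Gamma+a$, \quad $\Sigma\gets\Sigma+a$
\EndIf
\EndWhile
\EndFor
\State \Return $x(\cB)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}[Complexity of Algorithm~\ref{alg:acc}]\label{th:euclid}
Suppose that Assumption~\ref{as:main} holds with $h=\frac12\|\cdot\|^2$ and closed $Q$. Let $0<\epsilon\le G$, and let $\Psi$ have a minimizer $x_*$ with $D(x_*,x_0)\le R$. Then Algorithm~\ref{alg:acc} returns $\hat x$ with $\E\Psi(\hat x)-\Psi_*\le\epsilon$. Its expected number of rounds is $O(\cN)$, where
\[
\cN=mJ+\sqrt{mJR/\epsilon}\quad\text{if }\mu=0,\qquad \cN=mJ+J\sqrt{m/\mu}\quad\text{if }\mu>0 .
\]
Its expected number of partial derivatives is given by \eqref{eq:cost}.
\end{theorem}

\begin{proof}
\emph{One stage.} Suppose that $\E D(x_*,z)\le\hat R$ at the start of the stage. We have $a^2=\Gamma+a$, $1\le a\le1+\sqrt\Gamma$ and $\Gamma\le\Sigma$. So the stage has at most $N$ moves and at most $T$ rounds, and both $a^2$ and $\Sigma$ stay at most $3N$.

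Let $a_i$ and $U^i$ be the values of $a$ and $U$ at the $i$th move of the stage. Let $\psi$ be the value of $\Phi_{\lambda,\hat z}(y)$ at the latest move. Define
\[
W=D(x_*,z)+\Gamma(\psi-c)_++\sum_ia_i(U^i-\Psi_*),
\]
where the middle term is zero if $\Gamma=0$. All terms are nonnegative, and a cut does not increase $W$. If $\Gamma>0$, then $\lambda$ and $c$ have not changed since the latest move, so $\cL(x,\lambda)\le\psi\le c+(\psi-c)_+$.

Condition on the history before a round and on the round being a move. Let $z_+$ be the new value of $z$. The point $u=(1-1/a)x+x_*/a$ lies in $Q$, and
\[
u-\hat z=(x_*-z)/a,\qquad u-y=(x_*-z_+)/a .
\]
Multiply \eqref{eq:prox} by $a^2$ and use the convexity of $\cL(\cdot,\lambda)$. This gives
\[
\E\big[a^2\Phi(y)+D(x_*,z_+)\big]\le\Gamma c+\Gamma(\psi-c)_++a\Psi_*+(1+\xi)D(x_*,z).
\]
Since $\Phi(y)\ge\phi$, we have $(\Phi(y)-c)_+\le\Phi(y)-c+(c-\phi)_+$. With $a^2=\Gamma+a$ and $c=U-\delta$, it follows that the expected new value of $W$ after a move is at most
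\[
(1+\xi)W+a\delta+a^2(c-\phi)_+ .
\]
Now average over the outcome of the test and use Lemma~\ref{L:test}. Every round satisfies
\[
\E W_+\le(1+\xi)W+\delta\,\E[\Sigma_+-\Sigma]+3N\xi G .
\]
There are at most $T$ rounds, $\xi T\le1/2$ and $\hat R\le N\delta/2$. Hence
\[
\E W_{\rm end}\le\sqrt e\,\big(\hat R+3N\delta+\tfrac32N\delta\big)\le9N\delta .
\]
Since $W_{\rm end}\ge N(U_{\rm end}-\Psi_*)$, we conclude that $\E U_{\rm end}\le\Psi_*+9\delta$.

\emph{All stages.} If $\mu=0$, the hypothesis on $\hat R$ is immediate. If $\mu>0$, then $\Psi-\mu D(\cdot,x_*)$ is a maximum of convex functions and so is convex. Therefore
\[
\mu D(x_*,x(\cB))\le\Psi(x(\cB))-\Psi_*\le U-\Psi_* .
\]
The hypothesis then follows by induction, starting from $U_0-\Psi_*\le G\le2\delta_1$. Thus $\E U_j\le\Psi_*+9\delta_j$ for all $j\ge1$, which gives the accuracy. Moreover $\E[U_{j-1}-U_j]\le18\delta_j$, so \eqref{eq:cuts} gives $\E\nu=O(mJ)$.

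\emph{Number of moves.} The moves form at most $\nu+J$ uninterrupted runs. Within a run, $a$ starts at $1$ and grows by at least $1/2$ per move. A run of length $k$ therefore adds at least $k^2/4$ to $\Sigma$. Let $N_j$ be the value of $N$ in stage $j$. The squared lengths of all runs sum to at most $12\sum_jN_j$. By the Cauchy--Schwarz inequality, there are at most
\[
\Big(12(\nu+J)\sum_jN_j\Big)^{1/2}
\]
moves. We have $\sum_jN_j\le J+36R/\epsilon$ if $\mu=0$, and $\sum_jN_j\le37J/\mu$ if $\mu>0$. Jensen's inequality gives the bound on the rounds. Finally, $1/\xi$ is polynomial in $\cN G/\epsilon$, which gives \eqref{eq:cost}.
\end{proof}

The theorem is also of interest when all coordinates are sampled. If each $\cL(\cdot,\lambda)$ has an $L$-Lipschitz gradient, it gives $\tO\big(m+\sqrt{mL\|x_0-x_*\|^2/\epsilon}\big)$ gradients of the Lagrangian. Nested schemes such as those of \cite{Xu,Gladin} have a factor of at least $m$ in place of $\sqrt m$.

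\section{Lower Bounds}\label{S:lower}

Coordinate methods are useful when changing one coordinate and reading one partial derivative are both cheap. We use a cost model that charges for these two operations.

For each of $f_0,\dots,f_m$, an oracle stores a point of $Q$, initially $x_0$. One unit of \emph{work} either overwrites one coordinate of one stored point, or reads one partial derivative of one function at its stored point. Function values at the stored points are free, and so is all other computation. The method may be randomized, and it knows $h,Q,\Lambda,x_0,v,R$ and $G$.

If $f_1,\dots,f_m$ are affine, they can be read with $nm$ units of work. Theorem~\ref{th:convex} with uniform serial sampling then gives expected work $\tO(n(R/\epsilon+m))$. Neither term can be removed.

\begin{theorem}[Lower bounds on work]\label{th:lower}
Let $\epsilon=1/8$, $G=3$ and $m\ge1$. In each case below there is a family of problems \eqref{eq:problem} with affine $f_1,\dots,f_m$ that satisfies Assumption~\ref{as:main} and \eqref{eq:xstar} for uniform serial sampling and $w=0$. Every randomized method with expected error at most $\epsilon$ on the whole family needs the stated expected work on some member of it.
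\begin{enumerate}
\item[(a)] For integers $N\ge128$ and $n\ge170N^2$, with $h$ the Shannon entropy and $R=5N\log(28N)$, the work is at least $nN/1024$. In terms of $r=R/\epsilon$, this is $\Omega(nr/\log r)$.
\item[(b)] For $n\ge4$, with $h$ quadratic and $R=1/2$, the work is at least $nm/64$.
\end{enumerate}
\end{theorem}

Other values of $\epsilon$ follow by scaling the functions. The proof is in Appendix~\ref{A:lower}. In part (a), $N$ hidden coordinates must be found one after another. A method could try to decode a hidden index from a single function value, by first giving all coordinates distinct values. Random offsets prevent this. Part (b) says only that the constraints have to be read. We do not claim that $nm$ partial derivatives of $f$ are necessary when $A$ is given for free.

\section{Conclusions and Extensions}

Under Assumption~\ref{as:main}, the rates of relRCD survive $m$ coupling constraints at the price of logarithmic factors and $\tO(m)$ additional passes over the coordinates. This holds for every separable reference function. Several questions remain open.

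\begin{itemize}
\item \emph{Known constraints.} When $A$ is given explicitly, can the additive term $nm$ be replaced by $n$ plus a polynomial in $m$?
\item \emph{The Euclidean case.} We have no lower bound that matches the factor $\sqrt m$ in Theorem~\ref{th:euclid}.
\item \emph{Other inner solvers.} Our bounds on the number of rounds use Algorithm~\ref{alg:prox} only through \eqref{eq:prox}. A finite sum method with that property could take its place. The case of noisy function values, as in relSGD \cite{HR}, needs a different test.
\item \emph{Implementation.} Our results are theoretical. A practical version should adapt to $R$ and replace the centroid by a cheaper center.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem{ATFC} A.~Alacaoglu, Q.~Tran-Dinh, O.~Fercoq, and V.~Cevher. Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization. In \emph{NeurIPS}, 2017.
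\bibitem{BBT} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42, 2017.
\bibitem{FISTA} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.
\bibitem{BV} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{J. ACM}, 51, 2004.
\bibitem{BDX} B.~Birnbaum, N.~R. Devanur, and L.~Xiao. Distributed algorithms via gradient descent for Fisher markets. In \emph{ACM EC}, 2011.
\bibitem{CT} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3, 1993.
\bibitem{CN} F.~Chorobura and I.~Necoara. Coordinate descent methods beyond smoothness and separability. arXiv:2401.04640, 2024.
\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194, 2022.
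\bibitem{FB} O.~Fercoq and P.~Bianchi. A coordinate-descent primal-dual algorithm with large step size and possibly nonseparable functions. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{GLLC} T.~Gao, S.~Lu, J.~Liu, and C.~Chu. Randomized Bregman coordinate descent methods for non-Lipschitz optimization. arXiv:2001.05202, 2020.
\bibitem{Gladin} E.~Gladin, A.~Sadiev, A.~Gasnikov, P.~Dvurechensky, A.~Beznosikov, and M.~Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. In \emph{MOTOR}, 2021.
\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
\bibitem{Guler} O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J. Optim.}, 2, 1992.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
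\bibitem{SEGA} F.~Hanzely, K.~Mishchenko, and P.~Richt\'arik. SEGA: variance reduction via gradient sketching. In \emph{NeurIPS}, 2018.
\bibitem{HR} F.~Hanzely and P.~Richt\'arik. Fastest rates for stochastic mirror descent methods. arXiv:1803.07374, 2018.
\bibitem{Hendrikx} H.~Hendrikx. A principled framework for the design and analysis of token algorithms. arXiv:2205.15015, 2022.
\bibitem{HBM} H.~Hendrikx, F.~Bach, and L.~Massouli\'e. Dual-free stochastic decentralized optimization with variance reduction. In \emph{NeurIPS}, 2020.
\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69, 1995.
\bibitem{Catalyst} H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. In \emph{NeurIPS}, 2015.
\bibitem{LFN} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28, 2018.
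\bibitem{NNG} I.~Necoara, Y.~Nesterov, and F.~Glineur. Random block coordinate descent methods for linearly constrained optimization over networks. \emph{J. Optim. Theory Appl.}, 173, 2017.
\bibitem{NP} I.~Necoara and A.~Patrascu. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. \emph{Comput. Optim. Appl.}, 57, 2014.
\bibitem{NT} I.~Necoara and M.~Tak\'a\v{c}. Randomized sketch descent methods for non-separable linearly constrained optimization. \emph{IMA J. Numer. Anal.}, 41, 2021.
\bibitem{NY} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{OS} W.~de~Oliveira and C.~Sagastiz\'abal. Level bundle methods for oracles with on-demand accuracy. \emph{Optim. Methods Softw.}, 29, 2014.
\bibitem{Polyak} B.~T. Polyak. A general method of solving extremum problems. \emph{Soviet Math. Dokl.}, 8, 1967.
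\bibitem{NSync} P.~Richt\'arik and M.~Tak\'a\v{c}. On optimal probabilities in stochastic coordinate descent methods. \emph{Optim. Lett.}, 10, 2016.
\bibitem{PCDM} P.~Richt\'arik and M.~Tak\'a\v{c}. Parallel coordinate descent methods for big data optimization. \emph{Math. Program.}, 156, 2016.
\bibitem{Usmanova} I.~Usmanova, M.~Kamgarpour, A.~Krause, and K.~Levy. Fast projection onto convex smooth constraints. In \emph{ICML}, 2021.
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32, 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{L:global}}\label{A:tech}

Let $x,x+d\in Q$, and let $p\circ d$ be the vector with coordinates $p_id^{(i)}$. By Jensen's inequality and (ii),
\begin{equation}\label{eq:jensen}
F(x+p\circ d)\le F(x)+\langle\nabla F(x),p\circ d\rangle+\sum_ip_iv_iD_i(x+d,x).
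\end{equation}
Suppose first that $F$ and $h$ are twice continuously differentiable. Expanding \eqref{eq:jensen} to second order at an interior point gives
\[
\nabla^2F(x)\preceq\mathrm{Diag}\big(v_ih_i''(x^{(i)})/p_i\big).
\]
Hence $\sum_i(v_i/p_i)h_i-F$ is convex on the interior of $Q$.

In general, \eqref{eq:jensen} is linear in $(F,h)$ and invariant under translations. It is therefore preserved, on a slightly smaller box, when we convolve $F$ and $h$ with a smooth product mollifier. The mollified $h$ is still separable. Letting the width of the mollifier tend to zero shows that $\sum_i(v_i/p_i)h_i-F$ is convex on the interior of $Q$, and by continuity on $Q$. Since $v_i/p_i=\omega_i/p_0$, the lemma follows. \qed

\section{Proofs for Section~\ref{S:lower}}\label{A:lower}

In both parts we draw an instance at random. Bounds on the average performance of deterministic methods then extend to randomized methods by conditioning on their random bits.

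\subsection{Proof of Theorem~\ref{th:lower}(a)}

\paragraph{The instances.}
Put $\eta=1/(28N)$, $Q=[\eta,1]^n$, $x_0=\eta\ones$ and $h_i(t)=t\log t$. Let $\Lambda=[0,1]^m$ and $f_1=\dots=f_m=0$. Choose distinct indices $i_1,\dots,i_N$ uniformly at random, and independent offsets $u_1,\dots,u_N$ uniformly from $[0,2\eta]$. Define
\[
s(x)=\frac1N\sum_{i=1}^n(x^{(i)}-\eta),\qquad a_k(x)=x^{(i_k)}+u_k .
\]
For $\theta=(\theta_0,\dots,\theta_N)$ in the probability simplex, let
\[
g(\theta,x)=\theta_0(s(x)-2)-\frac{\theta_0^2}2-\sum_{k=1}^N\Big[\Big(\theta_k+\frac{\theta_k^2}2\Big)a_k(x)+8\eta k\theta_k\Big],
\qquad f_0(x)=\max_\theta g(\theta,x).
\]
The function $g$ is affine in $x$, so $f_0$ is convex. It is quadratic in $\theta$ with Hessian $-\mathrm{Diag}(1,a_1,\dots,a_N)$, so the maximizer $\theta$ is unique. By Danskin's theorem, $f_0$ is continuously differentiable on the positive orthant, with
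\begin{equation}\label{eq:partial}
\partial_if_0(x)=\frac{\theta_0}N-\sum_{k:\,i_k=i}\Big(\theta_k+\frac{\theta_k^2}2\Big).
\end{equation}

\paragraph{The assumptions hold.}
Let $\theta$ be the maximizer at $x\in Q$. Every $\theta'$ in the simplex satisfies
\[
g(\theta',x)\le f_0(x)-\tfrac12(\theta_0'-\theta_0)^2-\tfrac12\sum_ka_k(x)(\theta_k'-\theta_k)^2 .
\]
Replacing $\theta$ by $\theta'$ changes the right side of \eqref{eq:partial} by at most $|\theta_0'-\theta_0|/N+2|\theta_k'-\theta_k|$, where the second term is present only if $i=i_k$. Maximizing over $\theta'$, and using $a_k(x)\ge x^{(i_k)}$ and $x^{(i)}\le1$, we get
\[
f_0(x+t\ones^i)-f_0(x)-t\,\partial_if_0(x)\le\frac{t^2}{2N^2}+\frac{2t^2}{x^{(i)}}\le\frac{5t^2}{2x^{(i)}} .
\]
So along coordinate $i$, the continuous function $5h_i-f_0$ has a nonnegative lower second symmetric derivative, and is therefore convex. This is condition (ii) with $v_i=5$.

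Taking $\theta_0=1$ shows that $f_0\ge-5/2$ on $Q$. Also $f_0(x_0)\le0$, so $G=3$ is valid. By \eqref{eq:partial}, $f_0$ is nondecreasing in every coordinate outside $\{i_1,\dots,i_N\}$. Hence some minimizer $x_*$ equals $\eta$ in those coordinates, and $D(x_*,x_0)\le5N\log(1/\eta)=R$. The point that equals $1$ on the hidden coordinates and $\eta$ elsewhere has $s\le1$ and all $a_k\ge1$. Thus $\min_Qf_0\le-1$.

\paragraph{What an answer reveals.}
We have
\[
\partial g/\partial\theta_0=s(x)-2-\theta_0,\qquad\partial g/\partial\theta_k=-(1+\theta_k)a_k(x)-8\eta k .
\]
At the maximizer, a weight is zero whenever its partial derivative is smaller than that of another weight. This gives two facts.
\begin{enumerate}
\item[(F1)] If $s(x)\ge3$, then $\theta_0=1$. So $f_0(x)=s(x)-5/2\ge1/2$, and the answers at $x$ do not depend on the hidden data.
\item[(F2)] If $x^{(i_k)}\le2\eta$, then $a_k(x)\le4\eta$, and for $l>k$ we have $\partial g/\partial\theta_k\ge-8\eta(k+1)>\partial g/\partial\theta_l$. So $\theta_l=0$ for $l>k$, and $\theta$ and $f_0(x)$ are determined by $s(x),a_1(x),\dots,a_k(x)$. Moreover, taking $\theta_k=1$ gives $f_0(x)\ge-6\eta-8\eta N\ge-1/2$.
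\end{enumerate}

\paragraph{Phases.}
Consider a deterministic method with work at most $nN/128$. We make it write its output into the stored point of $f_0$. Its total work is then at most $nN/64$. Afterwards we let it continue forever with dummy operations: it resets the point to $x_0$ and reads all coordinates cyclically. A coordinate is \emph{touched} when it is overwritten in the stored point of $f_0$, or when the corresponding partial derivative of $f_0$ is read.

We split the execution into phases $k=1,\dots,N$ and maintain the following invariant. At the start of phase $k$, the stored point $x$ has $s(x)<3$, and the execution so far is determined by the pairs $(i_l,u_l)$ with $l<k$.

Condition on those pairs. Let $I$ be the set of indices $i\notin\{i_1,\dots,i_{k-1}\}$ with $x^{(i)}\le2\eta$. Fewer than $3N/\eta=84N^2$ coordinates exceed $2\eta$, so $|I|\ge n/2$. Let $a$ be the value of $a_k(x)$ at the start of the phase. Call the phase \emph{hard} if $i_k\in I$ and $a\in[2\eta,3\eta]$. Given $i_k=i\in I$, the variable $a$ is uniform on an interval of length $2\eta$ that contains $[2\eta,3\eta]$. So the phase is hard with probability at least $1/4$. Moreover, given that it is hard and given $a$, the index $i_k$ is uniform on $I$.

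A phase that is not hard ends at once. A hard phase ends as soon as $i_k$ has been touched in that phase and the stored point has $s<3$. Every answer given during a hard phase is covered by (F1) or (F2). This preserves the invariant.

Until $i_k$ is touched, (F2) and \eqref{eq:partial} show that all answers are determined by the earlier pairs and by $a$. The method therefore follows a fixed sequence of operations until it touches $i_k$. The first $\lfloor n/4\rfloor$ of these miss $i_k$ with probability at least $1/2$. So each phase takes more than $n/4$ units of work with conditional probability at least $1/8$.

\paragraph{Conclusion.}
The number of phases longer than $n/4$ stochastically dominates a binomial variable with parameters $N$ and $1/8$. By Chebyshev's inequality, it is at least $N/16$ with probability at least $1-28/N\ge1/2$. In that event the phases take more than $nN/64$ units in total. So a hard phase is in progress when the output has been written. Either $s\ge3$ at the output, or $i_k$ is still untouched. By (F1) and (F2), the error is at least $1/2$.

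Now suppose that a randomized method has expected error at most $1/8$ and expected work less than $nN/1024$ on every instance. Stop it before its work exceeds $nN/128$. By Markov's inequality, the stopped method has error at least $1/2$ with probability at most $1/4+1/8<1/2$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:lower}(b)}

Let $Q=[0,1]^n$, $x_0=0$, $h=\frac12\|\cdot\|^2$, $v_i=1/n$, $\Lambda=[0,1]^m$ and $f_0(x)=-\frac1n\sum_lx^{(l)}$. Choose a pair $(i,j)\in\{1,\dots,n\}\times\{1,\dots,m\}$ uniformly at random. Set $f_j(x)=x^{(i)}$, and let the other constraints be zero. Then
\[
\Psi(x)=x^{(i)}-\frac1n\sum_lx^{(l)},\qquad\min_Q\Psi=-1+\frac1n .
\]
The assumptions hold with $R=1/2$ and $G=3$, and every point of $Q$ has error at most $2$.

Take a deterministic method with work at most $nm/8$, and run it with all constraints equal to zero. It touches at most $nm/8$ pairs of a coordinate and a constraint, and returns some $\hat x$. If the pair $(i,j)$ is not touched, the method returns the same $\hat x$ on that instance. The error of $\hat x$, averaged over all pairs, is $1-1/n$. So the average error of the method is at least $1-1/n-2/8\ge1/2$.

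A randomized method with expected work less than $nm/64$ exceeds $nm/8$ with probability at most $1/8$. Stopping it there changes its expected error by at most $1/4$. Its average error is therefore at least $1/4>\epsilon$. \qed

\section{Notation Glossary}

\begin{center}
\begin{tabular}{|c|l|c|}
\hline
$n,\ m$ & numbers of coordinates and of coupling functions & \eqref{eq:affine}, \eqref{eq:problem}\\
$\cL,\ \Psi,\ \Lambda$ & Lagrangian, objective, set of multipliers & \eqref{eq:problem}\\
$p_0,\ \tau$ & smallest sampling probability, expected sample size & Section~\ref{S:setting}\\
$v,\ w,\ G$ & ESO parameters, strong convexity weights, range bound & Assumption~\ref{as:main}\\
$D,\ \mu$ & weighted Bregman distance, strong convexity constant & \eqref{eq:D}\\
$x_*,\ \Psi_*,\ R$ & comparison point, its value, bound on its distance & \eqref{eq:xstar}\\
$\Phi,\ \phi,\ \xi$ & proximal objective, its infimum, inner tolerance & Section~\ref{S:prox}\\
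$\cB,\ U,\ K,\ \delta$ & bundle, certified value, level set, margin & \eqref{eq:model}\\
\hline
\end{tabular}
\end{center}

\end{document}
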